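\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic,algorithm}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Byzantine-Resilient Decentralized Online Resource Allocation with Sublinear Dynamic Regret\\ and a Sharp Constraint Violation Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies decentralized online resource allocation when an unknown set of agents sends arbitrary messages. The existing guarantee, due to Wang, Ling, Wai and Tian, is linear in the horizon $T$ for both dynamic regret and accumulative constraint violation. We show that the regret need not be linear, and determine the worst-case violation that sublinear regret entails. Our algorithm combines capacitated edge flows with a shrinkage of the dual variables. For comparators of path length $O(T^\gamma)$, it has regret $O(T^{(1+\gamma)/2})$ and violation at most $2\delta\zeta T+O(T^{(1+\gamma)/4})$. Here $\delta$ is the average bound on the weight of Byzantine neighbors divided by the sparsest-cut value of the benign graph, and $\zeta$ bounds the heterogeneity of the comparator. The result holds in every dimension, and for any number of Byzantine agents that leaves the benign graph connected. Every connected benign graph has an extension by Byzantine agents on which no algorithm with sublinear regret improves the coefficient $2\delta\zeta$. For a scalar resource, we find all achievable pairs of linear coefficients on these networks. Finally, heterogeneity that averages out over windows of length $o(T)$ causes no linear term in either metric, and this window length cannot be increased to $\Theta(T)$.
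\end{abstract}

\section{Introduction}\label{sec1}
In decentralized online resource allocation, networked agents repeatedly decide how much of a resource to supply. Their joint supply should track a changing demand at low cost, although costs and demands become known only after each decision. Economic dispatch in a power grid is the standard example. The agents coordinate through messages to their neighbors, so one faulty or compromised agent can mislead many others. This paper asks how much cost and how much imbalance such agents can force on the rest.

Performance is measured by regret and accumulative constraint violation. For reliable agents, the work of \cite{yi} makes both sublinear under time-varying coupled constraints, using primal-dual mirror descent. More recently, the work of \cite{pan} obtains $O(\sqrt T)$ bounds by letting the agents share beliefs about the joint decision. Without coupling, online gradient descent has dynamic regret $O(T^{(1+\gamma)/2})$ against comparators of path length $O(T^\gamma)$ \cite{zinkevich}, and this order is optimal \cite{zhang}.

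Unreliable agents are commonly described by the Byzantine model \cite{lamport}. In consensus optimization, one family of defenses replaces neighborhood averaging by robust aggregation \cite{he,gaucher}. Another replaces the consensus constraint by a total variation penalty \cite{benameur,peng,hu}. With heterogeneous data, an error floor is unavoidable \cite{karimireddy}. In the online setup, the work of \cite{dong} proves tight linear regret for gradient descent with a class of robust aggregation rules.

Resource allocation has received less attention. The work of \cite{turan} treats the offline problem with a central coordinator, and that of \cite{dual} treats the decentralized offline problem by robustly aggregating dual variables. Closest to ours is the work of Wang, Ling, Wai and Tian \cite{wang}, which to our knowledge gives the best guarantee for the online problem. Its Theorem 2 bounds the regret and the violation of the $H$ benign agents by
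\begin{align}\label{old}
O\Big((\rho+\chi)\frac{T}{\theta}+\frac{T^{\frac{1+\gamma}{2}}}{\theta^2}\Big)
\quad\text{and}\quad
O\Big((\rho+\chi)T+\sqrt\theta\,T+\frac{T^{\frac{3+\gamma}{4}}}{\sqrt\theta}\Big),
\qquad\text{provided that}\quad \rho\le\frac{(1-\kappa)^2}{64H}.
\end{align}
Here $\theta$ is a regularization parameter, $\rho$ is the contraction constant of the aggregation rule, and $\chi$ and $\kappa$ measure the skewness and the mixing rate of its weight matrix. By analogy with consensus optimization, \cite{wang} argues that linear regret and linear violation are inevitable. It does not prove a lower bound.

We improve \eqref{old} through the following contributions.

\noindent\textbf{C1)} We develop an algorithm with regret $O(T^{(1+\gamma)/2})$ and violation at most $2\delta\zeta T+O(T^{(1+\gamma)/4})$ under every attack (Theorem \ref{t1}). No counterpart of the condition on $\rho$ is needed. As in \cite{wang}, each agent evaluates one gradient and broadcasts one vector per period.

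\noindent\textbf{C2)} We prove lower bounds for all algorithms, which show that $2\delta\zeta$ is the exact worst-case coefficient at sublinear regret (Theorem \ref{t2} and Proposition \ref{p1}). For a scalar resource, a variant of the algorithm matches the whole trade-off between regret and violation (Theorem \ref{t3}).

\noindent\textbf{C3)} We show that $\zeta$ may be measured after averaging over windows of length $o(T)$, but not over windows of length $\Theta(T)$. In particular, both metrics can be sublinear under attack even when the agents differ greatly in every period.

Several of our tools are borrowed. Clipped edge variables, and a cut condition under which clipping loses nothing, appear in \cite{benameur} for offline consensus. The extrapolated primal-dual step is that of \cite{chambolle,condat}, and a related step is used for long-term constraints in \cite{yu}. Comparators constrained over windows appear in \cite{liakopoulos}. Our lower bounds use the usual indistinguishability argument, as in \cite{karimireddy}. The main new ingredient is a dual shrinkage, calibrated to the edge capacities, that removes the attack from the regret analysis altogether.

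\noindent\textbf{Paper Organization:} Section \ref{sec2} states the problem. Section \ref{sec3} derives a flow-based algorithm for reliable agents, and Section \ref{sec4} makes it resilient. Section \ref{sec5} contains the upper and lower bounds, and Section \ref{sec6} concludes. The proofs are in the appendices. The paper is theoretical and reports no experiments.

\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\Pi_\Omega$ for the projection onto $\Omega$, and $\clip_c$ for the projection onto the ball of radius $c$ about the origin. Also, $(x)_+=\max\{x,0\}$ and $\Delta x^t=x^t-x^{t-1}$. Constants hidden in $O(\cdot)$ do not depend on $T$, the window length $K$, the dimension $d$ or the attack.

\section{PROBLEM STATEMENT}\label{sec2}
We use the model of \cite{wang}. A set $\mathcal M$ of $M$ agents communicates over an undirected graph, in which $\cN_i$ is the neighbor set of agent $i$. The agents split into a benign set $\cH$ of size $H\ge2$ and a Byzantine set $\cB$, and the benign agents do not know the split. Let $\cE$ be the set of edges inside $\cH$.

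In period $t$, agent $i\in\cH$ chooses $P_i^t\in\Omega_i\subset\mathbb R^d$. It then observes the average demand $D^t$ and the gradient $\nabla C_i^t(P_i^t)$ of its cost, and exchanges messages with its neighbors. Byzantine agents may collude, know all data, and send different messages to different neighbors. The benign agents aim to solve
\begin{align}\label{problem}
\min_{P_i^t\in\Omega_i}\ \sum_{t=1}^T\sum_{i\in\cH}C_i^t(P_i^t),
\qquad s.t.\quad \sum_{t=1}^T\sum_{i\in\cH}G_i^t(P_i^t)=0
\quad\text{with}\quad G_i^t(P)=\frac{P-D^t}{H}.
\end{align}

A \emph{comparator} is a sequence $P_i^{t*}\in\Omega_i$ with $\sum_{i\in\cH}G_i^t(P_i^{t*})=0$ for every $t$. Its path length is $\cP_T=\sum_{t=2}^T\sum_{i\in\cH}\|\Delta P_i^{t*}\|$. The dynamic regret and the accumulative constraint violation are
\begin{align*}
R_\cH^T=\sum_{t=1}^T\sum_{i\in\cH}\big[C_i^t(P_i^t)-C_i^t(P_i^{t*})\big],
\qquad
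V_\cH^T=\Big\|\sum_{t=1}^T\sum_{i\in\cH}G_i^t(P_i^t)\Big\|.
\end{align*}
We also bound $\widehat V_\cH^T=\sum_{t=1}^T\|\sum_{i\in\cH}G_i^t(P_i^t)\|$, in which different periods cannot cancel. A comparator is \emph{optimal} if it has the least total cost among comparators in every period. This is the benchmark of \cite{wang}. Our upper bounds hold for general comparators, while Theorem \ref{t2} uses only optimal ones.

\textbf{Example} (Economic dispatch): Here $d=1$, the decision $P_i^t$ is the output of a station, and $\Omega_i$ is its capacity interval. The difference $P_i^{t*}-D^t$ is the net export of the station. A wind station may export in one season and import in the next, so its average export can be far smaller than its instantaneous one.

\section{ATTACK-FREE DECENTRALIZED ONLINE RESOURCE ALLOCATION}\label{sec3}
\subsection{Algorithm Development}
Give each edge a weight $w_{ij}=w_{ji}>0$, with $\sum_{j\in\cN_i}w_{ij}\le1$ for all $i$. Metropolis weights are one choice. Suppose for now that $\cB=\varnothing$ and that the graph is connected. Then $\sum_i(P_i-D^t)=0$ holds if and only if there are vectors $z_{ij}=-z_{ji}$ such that
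\begin{align}\label{local}
P_i-D^t-\sum_{j\in\cN_i}w_{ij}z_{ij}=0,\qquad\forall i.
\end{align}
We regard $w_{ij}z_{ij}$ as a virtual flow from $i$ to $j$. Attach a dual variable $\lambda_i$ to the $i$th constraint in \eqref{local}. The extrapolated primal-dual method \cite{chambolle,condat} then reads
\begin{align}
\lambda_i^{t-\frac12}&=\lambda_i^{t-1}+\beta\Big(P_i^t-D^t-\sum_{j\in\cN_i}w_{ij}z_{ij}^t\Big),\label{half}\\
\lambda_i^t&=\lambda_i^{t-\frac12},\label{freedual}\\
\mu_i^t&=2\lambda_i^t-\lambda_i^{t-1},\label{extra}\\
P_i^{t+1}&=\Pi_{\Omega_i}\big(P_i^t-\alpha(\nabla C_i^t(P_i^t)+\mu_i^t)\big),\label{primal}\\
z_{ij}^{t+1}&=z_{ij}^t+\alpha(\mu_i^t-\mu_j^t),\label{freeflow}
\end{align}
with step sizes $\alpha,\beta>0$. Only $\mu_i^t$ is transmitted. Each endpoint of an edge keeps its own copy of the flow.

\subsection{Vulnerability under Byzantine Attacks}
Let $\check\mu_{ji}^t$ be the message that $i$ receives from $j$. It equals $\mu_j^t$ if $j\in\cH$, and is an arbitrary vector otherwise. Through \eqref{freeflow}, a Byzantine neighbor can give $z_{ij}^{t+1}$ any value. Hence
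\begin{align*}
e_i^t:=\sum_{j\in\cN_i\cap\cB}w_{ij}z_{ij}^t
\end{align*}
enters \eqref{half} as a fictitious demand chosen by the attacker. This raises two difficulties. The fictitious demand can be arbitrarily large, which harms the violation. Moreover, serving even a small fictitious demand has a cost in every period, which harms the regret.

\section{BYZANTINE-RESILIENT DECENTRALIZED ONLINE RESOURCE ALLOCATION}\label{sec4}
Suppose that agent $i$ knows a number $b_i\in[0,1]$ with $\sum_{j\in\cN_i\cap\cB}w_{ij}\le b_i$. If it knows that at most $q$ neighbors are Byzantine, as in \cite{wang}, it can take the sum of its $q$ largest weights. Fix a capacity $c\ge0$. We replace \eqref{freeflow} and \eqref{freedual} by
\begin{align}
z_{ij}^{t+1}&=\clip_c\big(z_{ij}^t+\alpha(\mu_i^t-\check\mu_{ji}^t)\big),\label{flow}\\
\lambda_i^t&=\lambda_i^{t-\frac12}-\beta s_i^t,\qquad s_i^t=\clip_{b_ic}\big(\lambda_i^{t-\frac12}/\beta\big).\label{shrink}
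\end{align}
The first update limits the fictitious demand to $\|e_i^t\|\le b_ic$. The second lets agent $i$ write off an imbalance of the same size, in the direction of its dual variable. Algorithm \ref{alg} collects the steps.

\noindent\textbf{Properties of the Updates.} Call $y_i^t:=e_i^t+s_i^t$ the \emph{leak} at agent $i$. Under every attack, it has the following two properties for all $i\in\cH$ and all $t$.
\begin{property}\label{pr1}
$\|y_i^t\|\le2b_ic$.
\end{property}
\begin{property}\label{pr2}
$\ip{\lambda_i^t}{y_i^t}\ge0$.
\end{property}

Property \ref{pr1} is the triangle inequality. For Property \ref{pr2}, note that $s_i^t=b_ic\,\lambda_i^t/\|\lambda_i^t\|$ whenever $\lambda_i^t\ne0$. Thus $\ip{\lambda_i^t}{s_i^t}=b_ic\|\lambda_i^t\|\ge-\ip{\lambda_i^t}{e_i^t}$.

\begin{remark}
The update \eqref{shrink} is the proximal step for the regularizer $b_ic\|\lambda_i\|$. A quadratic regularizer, as in \cite{wang}, cannot dominate $\ip{\lambda_i}{e_i}$ near the origin. A norm dominates it everywhere. Reserving a worst-case margin for compromised agents also occurs in \cite{turan}, where it tightens the constraint to protect feasibility. Here the margin relaxes the constraint to protect the cost.
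\end{remark}

\begin{algorithm}[t]
\caption{Flow-based Byzantine-resilient online resource allocation}\label{alg}
\begin{algorithmic}
\STATE Each $i\in\cH$ picks $P_i^1\in\Omega_i$, and sets $\lambda_i^0=0$ and $z_{ij}^1=0$ for all $j\in\cN_i$.
\FOR{$t=1$ to $T$, all agents $i\in\cH$ in parallel}
\STATE Play $P_i^t$, and observe $D^t$ and $\nabla C_i^t(P_i^t)$.
\STATE Obtain $\lambda_i^t$ from \eqref{half} and \eqref{shrink}, and $\mu_i^t$ from \eqref{extra}.
\STATE Send $\mu_i^t$ to all neighbors and collect $\check\mu_{ji}^t$, reading a missing message as $0$.
\STATE Obtain $P_i^{t+1}$ from \eqref{primal}, and $z_{ij}^{t+1}$ from \eqref{flow} for all $j\in\cN_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{THEORETICAL ANALYSIS}\label{sec5}
We work under two assumptions.
\begin{assumption}\label{a1}
For all $i\in\cH$ and all $t$, the set $\Omega_i$ is compact and convex with diameter at most $R$, and $C_i^t$ is convex and differentiable. For all $P\in\Omega_i$, we have $\|\nabla C_i^t(P)\|\le\varphi$ and $\|P-D^t\|\le\Psi$.
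\end{assumption}
\begin{assumption}\label{a2}
The benign graph $(\cH,\cE)$ is connected, and $\sum_{j\in\cN_i\cap\cB}w_{ij}\le b_i\le1$ for all $i\in\cH$.
\end{assumption}

Both hold in the setting of \cite{wang}, with $\Psi=H\psi$ in its notation. We do not assume strong convexity or Slater's condition.

For $\cS\subset\cH$, let $w(\partial\cS)$ be the total weight of the edges between $\cS$ and $\cH\setminus\cS$. Define
\begin{align}\label{delta}
h=\min_{\varnothing\ne\cS\subsetneq\cH}\frac{H\,w(\partial\cS)}{|\cS|(H-|\cS|)}>0,
\qquad \bar b=\frac1H\sum_{i\in\cH}b_i,\qquad \delta=\frac{\bar b}{h}.
\end{align}
On a complete network with equal weights and exact bounds $b_i$, we have $\delta=|\cB|/H$.

\begin{definition}\label{def}
A comparator is \emph{$(K,\zeta)$-balanced} if $\{1,\dots,T\}$ can be partitioned into intervals of length at most $K$, such that every interval $I$ satisfies
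\begin{align*}
\Big\|\frac1{|I|}\sum_{t\in I}(P_i^{t*}-P_j^{t*})\Big\|\le\zeta,\qquad\forall i,j\in\cH.
\end{align*}
\end{definition}

Every comparator is $(1,2\Psi)$-balanced, so Definition \ref{def} excludes no instance. The agents need not know the partition.

\subsection{Byzantine-resilient Decentralized Online Resource Allocation Algorithm}
\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a2} hold, and consider any $(K,\zeta)$-balanced comparator with $1\le K\le T$. Run Algorithm \ref{alg} with $c\ge\zeta/h$ and $\alpha\beta\le1/12$. Set
\begin{align*}
\Gamma=H\varphi R+\alpha H\varphi^2T+\frac{H(R^2+c^2)}{2\alpha}+\frac{(R+6c|\cE|)\cP_T}{\alpha}+\beta HR(\Psi+2c)(K-1)T,
\end{align*}
and $\Gamma'=\Gamma/H+\varphi RT$. Then, under every attack,
\begin{align}\label{general}
R_\cH^T\le\Gamma,\qquad
V_\cH^T\le2\bar bcT+\sqrt{2\Gamma'/\beta},\qquad
\widehat V_\cH^T\le2\bar bcT+2\sqrt{T\Gamma'/\beta}.
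\end{align}
In particular, let $\cP_T=O(T^\gamma)$ with $\gamma\in[0,1)$, and take $\alpha=T^{\frac{\gamma-1}{2}}$ and $c=\zeta/h$.

(i) If $K=1$ and $\beta=1/(12\alpha)$, then
\begin{align}\label{main}
R_\cH^T\le O\big(T^{\frac{1+\gamma}{2}}\big),\qquad
V_\cH^T\le2\delta\zeta T+O\big(T^{\frac{1+\gamma}{4}}\big),\qquad
\widehat V_\cH^T\le2\delta\zeta T+O\big(T^{\frac{3+\gamma}{4}}\big).
\end{align}

(ii) For any $K$, if $\beta=K^{-2/3}T^{-1/3}/12$, then
\begin{align}\label{window}
R_\cH^T\le O\big(T^{\frac{1+\gamma}{2}}+K^{\frac13}T^{\frac23}\big),\qquad
V_\cH^T\le2\delta\zeta T+O\big(K^{\frac13}T^{\frac23}\big).
\end{align}
\end{theorem}

\begin{remark}[Comparison with \eqref{old}]
The regret in \eqref{main} has no linear term. The two $\theta$-dependent terms in the violation bound of \eqref{old} sum to at least $T^{(7+\gamma)/8}$, and they are replaced by $T^{(1+\gamma)/4}$. The condition on $\rho$ is removed. That condition is restrictive: the value of $\rho$ certified for trimmed mean in \cite[Appendix A-C]{wang} is at least $6/H$ once some benign agent has a Byzantine neighbor.

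To compare the linear terms, consider the two rules that \cite{wang} provides for general $d$, with symmetric weights. Their weight matrix is $I-L$, where $L$ is the Laplacian of the benign graph. Their certified constants satisfy $\rho\ge8\max_ib_i$, where $b_i$ is the bound on the Byzantine weight appearing in those constants. The ratios in \eqref{delta} are Rayleigh quotients of $L$ at centered indicator vectors, so $h\ge1-\sqrt\kappa\ge(1-\kappa)/2$. Hence $\delta\le\rho/(4(1-\kappa))$. Thus the linear term in \eqref{main} is of no larger order than the one stated in \eqref{old}, and it involves the average of the $b_i$ instead of their maximum.\footnote{The last display in the proof of \cite[Theorem 2]{wang} bounds the squared violation, and yields $\sqrt{\rho+\chi}\,T$. We compare with the stronger form in the statement.}
\end{remark}

\begin{remark}[Both metrics can be sublinear]
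If $K=o(T)$ and $\zeta=o(1)$, both bounds in \eqref{window} are $o(T)$. For example, let two equal groups of stations swap their cost functions every $K/2$ periods under constant demand and common capacity limits. Take $K$ even, dividing $T$, and of order $T^{1-\gamma}$ with $\gamma\in(0,1)$. There is an optimal comparator that is $(K,0)$-balanced with $\cP_T=O(T^\gamma)$, however much the groups differ in each period. Unlike the sublinear bounds of \cite{dong}, this needs no stochastic assumption.
\end{remark}

\begin{remark}[Choice of $c$]\label{rc}
Unlike the method of \cite{wang}, Algorithm \ref{alg} stores one vector per neighbor and needs an upper bound $c$ on $\zeta/h$. Such a bound is available without knowing $\cB$. One can always take $\zeta=2\Psi$, and $h\ge4\min_{ij}w_{ij}/M$. Moreover,
\begin{align}\label{hbound}
h\ge\sigma-\max_ib_i,
\end{align}
where $\sigma$ is the second smallest Laplacian eigenvalue of the whole weighted network. Indeed, $x=\mathbf 1_\cS-(|\cS|/H)\mathbf 1_\cH\in\mathbb R^M$ has zero sum and $\|x\|^2=|\cS|(H-|\cS|)/H$, and it satisfies $\sigma\|x\|^2\le w(\partial\cS)+\max_ib_i\|x\|^2$. Remark \ref{radapt} shows that some prior bound on $\zeta$ is necessary.
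\end{remark}

\subsection{Lower Bounds}
We now allow any randomized online algorithm, with unlimited communication and full observation of each agent's own past costs. Partition $\mathcal M$ into nonempty sets $\cS_0,\cS_+,\cS_-$ with $|\cS_+|=|\cS_-|=k$ and $|\cS_0|=H-k$. Call the partition \emph{ambiguous} if Assumption \ref{a2} holds, with the same $b_i$, both for $\cH=\cS_0\cup\cS_+$ and for $\cH=\cS_0\cup\cS_-$. Put $\nu=k(H-k)/H^2$.

\begin{theorem}\label{t2}
Fix a network with an ambiguous partition, and any algorithm. All instances below include an attack, satisfy Assumptions \ref{a1}--\ref{a2}, and use optimal comparators. We write $R_\pm,V_\pm$ for the regret and the violation on instance $\mathcal I_\pm$.

(i) For all $\zeta,\varphi>0$, there are time-invariant instances $\mathcal I_\pm$ with $(1,\zeta)$-balanced comparators such that
\begin{align}\label{lower}
\frac{\E R_+}{\varphi H}+\E V_-\ge2\nu\zeta T,\qquad \E V_++\E V_-\ge2\nu\zeta T.
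\end{align}

(ii) For all $\zeta,\epsilon>0$, there are time-invariant instances $\mathcal I_\pm$ with strongly convex quadratic costs, identical sets $\Omega_i$ and $(1,\zeta)$-balanced comparators, such that $\E R_\pm\le o(T)$ implies $\E V_-\ge2(\nu-\epsilon)\zeta T-o(T)$.

(iii) For all $R,\varphi>0$ and $2\le K\le T$, there is an instance with a $(K,0)$-balanced comparator and $\cP_T\le HR$ on which
\begin{align*}
\frac{\E R_\cH^T}{\varphi H}+\E V_\cH^T\ge\frac{\nu R}{2}\Big\lfloor\frac K2\Big\rfloor.
\end{align*}
\end{theorem}

\begin{proposition}\label{p1}
The following networks have ambiguous partitions.

(a) For every connected weighted graph $\mathcal G$ on $H\ge2$ vertices, there is a network in which both possible benign graphs are copies of $\mathcal G$, up to a scaling of the weights, and $\nu=\delta$.

(b) On the complete network with $w_{ij}=1/M$ and $b_i=k/M$, where $1\le k<M/2$, we have $\nu=\delta(1-\delta)$.

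(c) On every $n$-regular network with $w_{ij}=1/n$ and $b_i=b$, where $6\ln(2M)/n<b\le\min\{1,\sigma\}/2$, there is an ambiguous partition with $\nu\ge2b/9$. Moreover, $\delta\le2b/\sigma$ for every admissible Byzantine set.
\end{proposition}

\begin{remark}[Tightness]
By \eqref{lower}, an algorithm that guarantees sublinear regret has worst-case violation at least $2\nu\zeta T-o(T)$. The coefficient $2\delta\zeta$ in Theorem \ref{t1} is therefore exactly optimal on the networks in (a). It is optimal up to the factor $1-\delta$ on complete networks, and up to a constant on the expanders in (c). We do not claim optimality on every individual network. Theorem \ref{t2}(iii) shows that the requirement $K=o(T)$ cannot be relaxed.

For general comparators, the regret order in \eqref{main} is also optimal, by the argument of \cite{zhang}. Take $D^t=0$ and $\Omega_i=[-\zeta/2,\zeta/2]$. Give agent 1 the costs $\pm\varphi P$ with independent random signs, and give the others zero cost. On each of $N$ equal blocks, choose $P_1^{t*}=-P_2^{t*}\in\{\pm\zeta/2\}$ in hindsight, and set the other entries to zero. Then $\cP_T\le2\zeta N$, and every algorithm has expected regret $\Omega(\varphi\zeta\sqrt{NT})$. We do not claim that the other sublinear terms are optimal.
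\end{remark}

\begin{remark}[No adaptation to $\zeta$]\label{radapt}
Appendix \ref{appB} also shows that an algorithm with sublinear regret on all $(1,\zeta)$-balanced instances has violation at least $\nu\zeta T-o(T)$ on some $(1,0)$-balanced instance. The violation thus scales with the heterogeneity that the algorithm is prepared for, even if the actual heterogeneity is zero.
\end{remark}

\subsection{The Trade-off for a Scalar Resource}
When $d=1$, we can exchange violation for regret at exactly the rate permitted by \eqref{lower}. Given $\tau\in[0,1]$ and $\Lambda>0$, replace \eqref{shrink} by
\begin{align}\label{partial}
\lambda_i^t=\arg\min_\lambda\Big\{b_ic\,\varrho(\lambda)+\frac{(\lambda-\lambda_i^{t-\frac12})^2}{2\beta}\Big\},
\qquad \varrho(\lambda)=(1-\tau)|\lambda|+\tau(|\lambda|-\Lambda)_+.
\end{align}

\begin{theorem}\label{t3}
Let $d=1$, let Assumptions \ref{a1}--\ref{a2} hold, and consider a $(1,\zeta)$-balanced comparator with $\cP_T=O(T^\gamma)$, $\gamma\in[0,1)$. Run Algorithm \ref{alg} with \eqref{partial}, $c=\zeta/h$, $\alpha=T^{\frac{\gamma-1}{2}}$, $\beta=T^{-5/6}$ and $\Lambda=\varphi+2T^{-1/12}$. Then, under every attack,
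\begin{align*}
R_\cH^T\le\tau\varphi H\delta\zeta T+O\big(T^{\frac{1+\gamma}{2}}+T^{\frac{11}{12}}\big),\qquad
V_\cH^T\le(2-\tau)\delta\zeta T+O\big(T^{\frac{11}{12}}\big).
\end{align*}
\end{theorem}

\begin{remark}
On the networks of Proposition \ref{p1}(a), an algorithm can guarantee $R_\cH^T\le\varphi HrT+o(T)$ and $V_\cH^T\le vT+o(T)$ for all instances of Theorem \ref{t3} if and only if
\begin{align*}
r\ge0,\qquad v\ge\delta\zeta,\qquad r+v\ge2\delta\zeta.
\end{align*}
Sufficiency follows by varying $\tau$. Necessity follows from \eqref{lower} and the instance with zero costs. In particular, accepting linear regret can at best halve the coefficient of Theorem \ref{t1}.
\end{remark}

\section{CONCLUSIONS AND FUTURE WORK}\label{sec6}
Byzantine agents cannot force linear dynamic regret in decentralized online resource allocation. Against algorithms with sublinear regret, they can force an imbalance of $2\delta\zeta$ per period in the worst case, and no more. Only heterogeneity that persists on the time scale of the horizon contributes to it. The full trade-off for $d\ge2$, the optimal sublinear terms and adaptation to an unknown path length remain open.

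\appendices
\section{Proof of Theorem \ref{t1}}\label{appA}
\begin{IEEEproof}
\textbf{Compact form.} Since $\clip_c$ is odd, induction gives $z_{ij}^t=-z_{ji}^t$ on benign edges. Orient each edge of $\cE$ once. Let $X=(\{P_i\}_{i\in\cH},\{z_{ij}\}_{(i,j)\in\cE})$, with the inner product whose norm is
\begin{align*}
\|X\|^2=\sum_{i\in\cH}\|P_i\|^2+\sum_{(i,j)\in\cE}w_{ij}\|z_{ij}\|^2.
\end{align*}
Let $\mathcal X$ be the set on which $P_i\in\Omega_i$ and $\|z_{ij}\|\le c$. The vectors $\lambda^t,\mu^t,y^t$ stack the entries of the benign agents. Define $(AX)_i=P_i-\sum_{j\in\cN_i\cap\cH}w_{ij}z_{ij}$. The adjoint is $A^*\mu=(\{\mu_i\},\{\mu_j-\mu_i\})$. Since $\sum_jw_{ij}\le1$,
\begin{align}\label{norm}
\|A^*\mu\|^2=\|\mu\|^2+\sum_{(i,j)\in\cE}w_{ij}\|\mu_i-\mu_j\|^2\le3\|\mu\|^2,\qquad\text{so}\quad\|A\|^2\le3.
\end{align}
With $g^t=(\{\nabla C_i^t(P_i^t)\},0)$, Algorithm \ref{alg} satisfies
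\begin{align}\label{compact}
X^{t+1}=\Pi_{\mathcal X}\big(X^t-\alpha(g^t+A^*\mu^t)\big),\qquad
\Delta\lambda_i^t/\beta=(AX^t)_i-D^t-y_i^t.
\end{align}
Set $X^0=X^1$, $g^0=0$ and $\lambda^{-1}=\mu^0=0$, so that the first identity also holds at $t=0$. By \eqref{half} and $\|s_i^t\|\le c$,
\begin{align}\label{step}
\|\Delta\lambda_i^t\|\le\beta(\Psi+2c).
\end{align}

\noindent\textbf{Comparator flows.} Let $I_1,I_2,\dots$ be the intervals of Definition \ref{def}, in order. Let $v_i^l\in\Omega_i$ be the average of $P_i^{t*}$ over $I_l$. Drawing $t_l$ uniformly from $I_l$ and applying Jensen's inequality gives
\begin{align}\label{avgpath}
\sum_{l\ge2}\sum_{i\in\cH}\|v_i^l-v_i^{l-1}\|\le\E\sum_{l\ge2}\sum_{i\in\cH}\|P_i^{t_l*}-P_i^{t_{l-1}*}\|\le\cP_T.
\end{align}
Let $f^l$ be the flows that Lemma \ref{l2} provides for $v^l$. For $t\in I_l$, put $z_{ij}^{t*}=f_{ij}^l/w_{ij}$ and $X^{t*}=(\{P_i^{t*}\},\{z_{ij}^{t*}\})\in\mathcal X$. Set $X^{0*}=X^{1*}$ and $Y^t=X^t-X^{t*}$. Because $D^t$ is the mean of the $P_j^{t*}$,
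\begin{align*}
r_i^t:=(AX^{t*})_i-D^t=(P_i^{t*}-v_i^l)-\frac1H\sum_{j\in\cH}(P_j^{t*}-v_j^l).
\end{align*}
Hence $\|r_i^t\|\le2R$ and $\sum_{t\in I_l}r_i^t=0$. The second identity in \eqref{compact} becomes
\begin{align}\label{dualid}
\Delta\lambda^t/\beta=AY^t+r^t-y^t.
\end{align}

\noindent\textbf{One period.} Let $0\le t<T$. The optimality condition of the projection, tested at $X^{t+1*}$, is
\begin{align*}
\ip{\Delta X^{t+1}+\alpha(g^t+A^*\mu^t)}{Y^{t+1}}\le0.
\end{align*}
Substituting $\Delta X^{t+1}=\Delta Y^{t+1}+\Delta X^{t+1*}$ yields
\begin{align}\label{pineq}
\ip{g^t}{Y^{t+1}}+\frac{\|Y^{t+1}\|^2-\|Y^t\|^2+\|\Delta Y^{t+1}\|^2}{2\alpha}
\le-\ip{\mu^t}{AY^{t+1}}-\frac{\ip{\Delta X^{t+1*}}{Y^{t+1}}}{\alpha}.
\end{align}
Next, take the inner product of \eqref{dualid} at time $t+1$ with $\lambda^{t+1}$. Property \ref{pr2} removes the leak, and with it the attack:
\begin{align}\label{dineq}
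\frac{\|\lambda^{t+1}\|^2-\|\lambda^t\|^2+\|\Delta\lambda^{t+1}\|^2}{2\beta}
\le\ip{\lambda^{t+1}}{AY^{t+1}}+\ip{\lambda^{t+1}}{r^{t+1}}.
\end{align}
Since $\lambda^{t+1}-\mu^t=\Delta\lambda^{t+1}-\Delta\lambda^t$, the terms involving $A$ in \eqref{pineq} and \eqref{dineq} add up to
\begin{align*}
\ip{\Delta\lambda^{t+1}}{AY^{t+1}}-\ip{\Delta\lambda^t}{AY^t}-\ip{\Delta\lambda^t}{A\Delta Y^{t+1}}.
\end{align*}
Young's inequality, \eqref{norm} and $3\beta\le1/(4\alpha)$ give, for every $Y$,
\begin{align}\label{young}
|\ip{\Delta\lambda^t}{AY}|\le\frac{\|\Delta\lambda^t\|^2}{4\beta}+\frac{\|Y\|^2}{4\alpha},
\qquad
|\ip{g^t}{Y}|\le\alpha H\varphi^2+\frac{\|Y\|^2}{4\alpha}.
\end{align}
Define the potential
\begin{align*}
\Phi^t=\frac{\|Y^t\|^2}{2\alpha}+\frac{\|\lambda^t\|^2}{2\beta}+\frac{\|\Delta\lambda^t\|^2}{4\beta}-\ip{\Delta\lambda^t}{AY^t}.
\end{align*}
By \eqref{young}, $\Phi^t\ge\|\lambda^t\|^2/(2\beta)$. By the initialization, $\Phi^0\le H(R^2+c^2)/(2\alpha)$. Adding \eqref{pineq} and \eqref{dineq}, and applying \eqref{young} with $Y=\Delta Y^{t+1}$, we obtain
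\begin{align*}
\ip{g^t}{Y^t}+\Phi^{t+1}-\Phi^t+\frac{\|\Delta\lambda^{t+1}\|^2}{4\beta}
\le\alpha H\varphi^2-\frac{\ip{\Delta X^{t+1*}}{Y^{t+1}}}{\alpha}+\ip{\lambda^{t+1}}{r^{t+1}}.
\end{align*}
By convexity, the regret of period $t\ge1$ is at most $\ip{g^t}{Y^t}$. The regret of period $T$ is at most $H\varphi R$. Summing over $t=0,\dots,T-1$ therefore gives
\begin{align*}
R_\cH^T+\frac{\|\lambda^T\|^2}{2\beta}+\sum_{t=1}^T\frac{\|\Delta\lambda^t\|^2}{4\beta}
\le H\varphi R+\alpha H\varphi^2T+\Phi^0
+\frac1\alpha\underbrace{\sum_{t=1}^T|\ip{\Delta X^{t*}}{Y^t}|}_{A_1}
+\underbrace{\sum_{t=1}^T\ip{\lambda^t}{r^t}}_{A_2}.
\end{align*}

\noindent\textbf{Bounding $A_1$:} The allocation entries of $Y^t$ have norm at most $R$, and its edge entries have norm at most $2c$. By Lemma \ref{l2} and \eqref{avgpath},
\begin{align*}
A_1\le R\cP_T+2c\sum_{l\ge2}\sum_{(i,j)\in\cE}\|f_{ij}^l-f_{ij}^{l-1}\|\le(R+6c|\cE|)\cP_T.
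\end{align*}

\noindent\textbf{Bounding $A_2$:} Let $t_0$ be the first period of $I_l$. By $\sum_{t\in I_l}r_i^t=0$ and \eqref{step},
\begin{align*}
\sum_{t\in I_l}\ip{\lambda_i^t}{r_i^t}=\sum_{t\in I_l}\ip{\lambda_i^t-\lambda_i^{t_0}}{r_i^t}\le\beta R(\Psi+2c)|I_l|(|I_l|-1).
\end{align*}
Thus $A_2\le\beta HR(\Psi+2c)(K-1)T$. We have shown that
\begin{align}\label{energy}
R_\cH^T+\frac{\|\lambda^T\|^2}{2\beta}+\sum_{t=1}^T\frac{\|\Delta\lambda^t\|^2}{4\beta}\le\Gamma,
\end{align}
which contains the regret bound.

\noindent\textbf{Bounding the violation:} Since $R_\cH^T\ge-H\varphi RT$, \eqref{energy} implies $\|\lambda^T\|^2\le2\beta H\Gamma'$ and $\sum_t\|\Delta\lambda^t\|^2\le4\beta H\Gamma'$. The benign flows cancel when the second identity in \eqref{compact} is summed over $i$, so
\begin{align}\label{balance}
\sum_{i\in\cH}G_i^t(P_i^t)=\frac1H\sum_{i\in\cH}y_i^t+\frac1{\beta H}\sum_{i\in\cH}\Delta\lambda_i^t.
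\end{align}
By Property \ref{pr1}, the first term has norm at most $2\bar bc$. Therefore
\begin{align*}
V_\cH^T\le2\bar bcT+\frac{\|\lambda^T\|}{\beta\sqrt H},\qquad
\widehat V_\cH^T\le2\bar bcT+\frac{1}{\beta\sqrt H}\Big(T\sum_{t=1}^T\|\Delta\lambda^t\|^2\Big)^{1/2},
\end{align*}
and \eqref{general} follows. In case (i), $\Gamma=O(T^{(1+\gamma)/2})$. In case (ii), $\Gamma=O(T^{(1+\gamma)/2}+K^{1/3}T^{2/3})$. In both cases $\alpha\beta\le1/12$, $\Gamma'=O(T)$ and $\bar bc=\delta\zeta$, which gives \eqref{main} and \eqref{window}.
\end{IEEEproof}

\noindent\textbf{Supporting Lemmas for Proof of Theorem \ref{t1}}

A flow on $(\cH,\cE)$ is a family $f_{ij}=-f_{ji}$. Its divergence at $i$ is $\sum_{j\in\cN_i\cap\cH}f_{ij}$. We use two classical facts about scalar flows.
\begin{itemize}
\item \emph{Gale's theorem} \cite{gale}. If $x\in\mathbb R^H$ has zero sum and $\sum_{i\in\cS}x_i\le c\,w(\partial\cS)$ for all $\cS\subset\cH$, then $x$ is the divergence of a flow with $|f_{ij}|\le cw_{ij}$.
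\item \emph{Flow decomposition} \cite[Chapter 3]{ahuja}. Every flow is a sum of flows along cycles and simple paths, each agreeing with it in sign on every edge used. The paths run from vertices of positive divergence to vertices of negative divergence.
\end{itemize}

\begin{lemma}\label{l1}
Let $x^1,\dots,x^N$ satisfy the hypotheses of Gale's theorem. There are scalar flows $\phi^l$ with divergence $x^l$ such that, on every edge, $|\phi_{ij}^l|\le cw_{ij}$ and $|\Delta\phi_{ij}^l|\le\frac12\sum_{p\in\cH}|\Delta x_p^l|$ for $l\ge2$.
\end{lemma}
\begin{IEEEproof}
Gale's theorem provides $\phi^1$. Given $\phi^{l-1}$, let $\phi'$ be a flow for $x^l$ that respects the capacities. Decompose $\phi'-\phi^{l-1}$, and obtain $\phi^l$ by adding only the paths to $\phi^{l-1}$. Cycles have zero divergence, so $\phi^l$ has divergence $x^l$. On each edge, $\phi^l$ lies between $\phi^{l-1}$ and $\phi'$, so it respects the capacity. The paths have total value $\frac12\sum_p|\Delta x_p^l|$, and each uses an edge at most once.
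\end{IEEEproof}

The next lemma extends this to vectors with no loss in capacity, which the exact coefficient requires. It uses random hyperplanes as in \cite{goemans}. The underlying fact, that Euclidean distances are mixtures of cut metrics, is classical; see \cite{linial} for its connection with flows.

\begin{lemma}\label{l2}
Let $v_i^l\in\mathbb R^d$, for $i\in\cH$ and $1\le l\le N$, satisfy $\|v_i^l-v_j^l\|\le\zeta\le ch$. There are $\mathbb R^d$-valued flows $f^l$ with divergence $v_i^l-\frac1H\sum_jv_j^l$ at $i$ such that, on every edge, $\|f_{ij}^l\|\le cw_{ij}$ and $\|\Delta f_{ij}^l\|\le3\sum_{p\in\cH}\|\Delta v_p^l\|$ for $l\ge2$.
\end{lemma}
\begin{IEEEproof}
Let $u$ be a centered Gaussian vector with covariance $\frac\pi2I_d$, so that $\E|\ip nu|=1$ for every unit vector $n$. Put $\omega_v(u)=\|v\|\operatorname{sign}\ip vu$. Then $\omega_{-v}=-\omega_v$ and $\E[u\,\omega_v(u)]=v$. We claim that
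\begin{align}\label{gauss}
\E\big[|\ip nu|\,|\omega_v(u)-\omega_{v'}(u)|\big]\le3\|v-v'\|.
\end{align}
If $v,v'$ are linearly dependent, then $|\omega_v-\omega_{v'}|\le\|v-v'\|$, and the claim holds. Otherwise, let $\vartheta$ be their angle and $m=\min\{\|v\|,\|v'\|\}$. Let $\mathcal D$ be the event that $\ip vu$ and $\ip{v'}u$ differ in sign. Then
\begin{align*}
|\omega_v-\omega_{v'}|\le\|v-v'\|+2m\mathbf 1_{\mathcal D},\qquad
\|v-v'\|\ge2m\sin(\vartheta/2)\ge2m\vartheta/\pi.
\end{align*}
Split $u=u_\parallel+u_\perp$ and $n=n_\parallel+n_\perp$ along the plane spanned by $v,v'$. The event $\mathcal D$ has probability $\vartheta/\pi$ and depends only on the direction of $u_\parallel$. It is thus independent of $(\|u_\parallel\|,u_\perp)$. Since $\E\|u_\parallel\|=\pi/2$,
\begin{align*}
\E\big[|\ip nu|\mathbf 1_{\mathcal D}\big]\le\Big(\frac\pi2\|n_\parallel\|+\|n_\perp\|\Big)\frac\vartheta\pi
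\le\sqrt{\frac{\pi^2}{4}+1}\,\frac\vartheta\pi\le\frac{2\vartheta}{\pi}.
\end{align*}
The last two displays prove \eqref{gauss}.

Now define $x_i^l(u)=\frac1H\sum_{j\in\cH}\omega_{v_i^l-v_j^l}(u)$. By antisymmetry, $x^l(u)$ has zero sum, and
\begin{align*}
\sum_{i\in\cS}x_i^l(u)=\frac1H\sum_{i\in\cS}\sum_{j\in\cH\setminus\cS}\omega_{v_i^l-v_j^l}(u)\le\frac{\zeta|\cS|(H-|\cS|)}{H}\le c\,w(\partial\cS).
\end{align*}
Lemma \ref{l1} gives scalar flows $\phi^l(u)$. The sequence $(x^l(u))_l$ takes finitely many values, so these flows can be chosen measurably. Put $f_{ij}^l=\E[u\,\phi_{ij}^l(u)]$. Its divergence at $i$ is $\E[u\,x_i^l(u)]=\frac1H\sum_j(v_i^l-v_j^l)$. For every unit vector $n$, we have $\ip n{f_{ij}^l}\le cw_{ij}\E|\ip nu|=cw_{ij}$. Finally, by \eqref{gauss},
\begin{align*}
\ip n{\Delta f_{ij}^l}\le\frac12\sum_{p\in\cH}\E\big[|\ip nu|\,|\Delta x_p^l(u)|\big]
\le\frac3{2H}\sum_{p,q\in\cH}\|\Delta v_p^l-\Delta v_q^l\|\le3\sum_{p\in\cH}\|\Delta v_p^l\|.
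\end{align*}
\end{IEEEproof}

\section{Proofs of Theorem \ref{t2} and Proposition \ref{p1}}\label{appB}
\subsection{Proof of Theorem \ref{t2}}
\begin{IEEEproof}
We take $D^t=0$ and $d=1$. For larger $d$, place the construction on the first coordinate axis. We assign a set and costs to every agent in $\mathcal M$. For $s\in\{+,-\}$, identified with $\pm1$, instance $\mathcal I_s$ has benign set $\cS_0\cup\cS_s$. Its Byzantine agents run the prescribed algorithm on their assigned data. The execution of the whole network then has the same distribution in both instances. Put
\begin{align*}
a=\zeta(H-k)/H,\qquad a'=\zeta k/H,\qquad m=ka=(H-k)a'=\nu H\zeta,
\end{align*}
and note that $a+a'=\zeta$.

\noindent\textbf{Part (i).} Let $\Omega_i=\{sa\}$ on $\cS_s$ and $\Omega_i=[-\zeta,\zeta]$ on $\cS_0$. All costs are $\varphi P$. In $\mathcal I_s$, every feasible allocation has total cost zero. The allocation equal to $sa$ on $\cS_s$ and $-sa'$ on $\cS_0$ is therefore optimal, and it is $(1,\zeta)$-balanced. With $Z=\sum_t\sum_{i\in\cS_0}P_i^t$,
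\begin{align*}
R_+=\varphi(Z+mT),\qquad HV_+\ge Z+mT,\qquad HV_-\ge mT-Z.
\end{align*}
Taking expectations and adding gives \eqref{lower}.

For Remark \ref{radapt}, change the sets on $\cS_-$ to $\{0\}$. The zero allocation is then optimal in $\mathcal I_-$, and $H\E V_-\ge-\E Z=mT-\E R_+/\varphi$.

\noindent\textbf{Part (ii).} Let all sets be $[-\zeta,\zeta]$. Use the cost $(P-sa)^2$ on $\cS_s$ and $\epsilon^2(P+a')^2$ on $\cS_0$. In $\mathcal I_+$, the optimum is $a$ on $\cS_+$ and $-a'$ on $\cS_0$, with value zero. In $\mathcal I_-$, symmetry and strict convexity show that the optimum is $-\eta a$ on $\cS_-$ and $\eta a'$ on $\cS_0$, where $\eta$ minimizes
\begin{align*}
ka^2(1-\eta)^2+\epsilon^2(H-k)a'^2(1+\eta)^2.
\end{align*}
Hence $|\eta|\le1$, both optima are $(1,\zeta)$-balanced, and the optimal value in $\mathcal I_-$ is at most $4\epsilon^2H\zeta^2$. All costs are nonnegative. By the Cauchy--Schwarz inequality, $\E R_+\le o(T)$ and $\E R_-\le o(T)$ respectively imply
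\begin{align*}
\E\sum_t\sum_{i\in\cS_0}(P_i^t+a')\le o(T),\qquad
\E\sum_t\sum_{i\in\cS_-}(P_i^t+a)\le2\epsilon H\zeta T+o(T).
\end{align*}
Adding these gives $H\E V_-\ge2mT-2\epsilon H\zeta T-o(T)$.

\noindent\textbf{Part (iii).} Define $a,a',m$ with $R/2$ in place of $\zeta$. Let $n=\lfloor K/2\rfloor$ and $p\in\{\pm\varphi\}$. Take $\Omega_i=[-a,a]$ on $\cS_\pm$ and $\Omega_i=[-a',a']$ on $\cS_0$. The costs, and the comparator in $\mathcal I_s$, are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
Periods & Cost on $\cS_s$ & Cost on $\cS_0$ & $P_i^{t*}$ on $\cS_s$ & $P_i^{t*}$ on $\cS_0$\\ \hline
$t\le n$ & $-s\varphi P$ & $0$ & $sa$ & $-sa'$\\ \hline
$n<t\le2n$ & $s\varphi P$ & $pP$ & $-sa$ & $sa'$\\ \hline
$t>2n$ & $pP$ & $pP$ & $0$ & $0$\\ \hline
\end{tabular}
\end{center}
The comparator is feasible and $(K,0)$-balanced, and $\cP_T\le6m\le HR$. For $t\le n$ it minimizes each cost, and for $t>n$ it minimizes each function $C_i^t(P)-pP$. It is therefore optimal. On $\cS_s$, it minimizes $C_i^t(P)-pP$ for $t\le n$ as well. With $Z=\sum_{t\le n}\sum_{i\in\cS_0}P_i^t$, it follows that
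\begin{align*}
R_\cH^T+\varphi HV_\cH^T\ge R_\cH^T-p\sum_t\sum_{i\in\cH}(P_i^t-P_i^{t*})\ge-p(Z+snm).
\end{align*}
The distribution of $Z$ does not depend on $s$. It does not depend on $p$ either, because the algorithm is online. Choose $s$ with $s\E Z\ge0$, and set $p=-s\varphi$. The expectation of the right-hand side is then at least $\varphi nm=\varphi H\nu Rn/2$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{p1}}
\begin{IEEEproof}
(a) Let $\cS_+$ attain the minimum in \eqref{delta} for $\mathcal G$, let $k=|\cS_+|$, and let $\cS_0$ be its complement. Add a copy $\cS_-$ of $\cS_+$, with the same internal edges, the same edges to $\cS_0$, and no edges to $\cS_+$. Scale all weights so that $\sum_jw_{ij}\le1$. For $i\in\cS_0$, let $b_i$ be the weight from $i$ to $\cS_+$, and let $b_i=0$ elsewhere. The partition is ambiguous. For either benign set, $\bar b=w(\partial\cS_+)/H$ and $h=Hw(\partial\cS_+)/(k(H-k))$, so $\delta=\nu$.

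(b) Any two disjoint sets of size $k$ give an ambiguous partition. Here $h=H/M$, so $\delta=k/H$ and $\nu=\delta(1-\delta)$.

(c) By \eqref{hbound}, whose proof does not use connectivity, every Byzantine set that respects the bounds $b_i$ leaves $h\ge\sigma/2$. The benign graph is then connected, and $\delta\le2b/\sigma$. Draw disjoint sets $\cS_\pm$ of size $k=\lfloor bM/2\rfloor$ uniformly at random. The number of neighbors of a given agent in either set is hypergeometric with mean at most $bn/2$. By the Chernoff bound, which remains valid for sampling without replacement \cite{hoeffding}, it exceeds $bn$ with probability at most $e^{-bn/6}<1/(2M)$. A union bound yields an ambiguous partition. Since $bM\ge6$ and $b\le1/2$, we have $k\ge bM/3$ and $k/H\le1/3$. Thus $\nu\ge2b/9$.
\end{IEEEproof}

\section{Proof of Theorem \ref{t3}}\label{appC}
\begin{IEEEproof}
We keep the notation of Appendix \ref{appA}, with $K=1$ and hence $r^t=0$. Put $\epsilon=T^{-1/12}$ and $Q=\Psi+2c$, so that $\Lambda=\varphi+2\epsilon$. We may assume that $T$ is large enough for $\alpha\beta\le1/12$ and $8\beta Q\le\epsilon^2$.

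\noindent\textbf{Bounding the regret:} The optimality condition of \eqref{partial} is $\lambda_i^t=\lambda_i^{t-1/2}-\beta s_i^t$ with $s_i^t\in b_ic\,\partial\varrho(\lambda_i^t)$. Hence $|s_i^t|\le b_ic$, and \eqref{step}, \eqref{dualid} and \eqref{balance} still hold. The leak now satisfies
\begin{align}\label{leak}
\lambda_i^ty_i^t\ge-\tau b_ic\Lambda,\qquad\text{and}\qquad y_i^t\le(2-\tau)b_ic\quad\text{whenever }\lambda_i^t<\Lambda.
\end{align}
Property \ref{pr2} was used only in \eqref{dineq}. Thus \eqref{energy} holds with $\Gamma+\tau\Lambda H\delta\zeta T$ in place of $\Gamma$. This proves the regret bound. It also gives $\|\lambda^T\|/\beta=O(\sqrt{T/\beta})=O(T^{11/12})$.

\noindent\textbf{Bounding the violation:} By \eqref{balance} and the symmetry under a change of all signs, it suffices to prove
\begin{align*}
\sum_{t=1}^T\sum_{i\in\cH}y_i^t\le(2-\tau)H\delta\zeta T+O(T^{11/12}).
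\end{align*}
Let $\xi(x)=\min\{1,(x-\varphi-\epsilon)_+/\epsilon\}$ and $\xi_i^t=\xi(\lambda_i^t)$. If $\xi_i^t<1$, then $\lambda_i^t<\Lambda$. Hence \eqref{leak} gives $(1-\xi_i^t)y_i^t\le(2-\tau)b_ic$, and it remains to show that $\sum_t\ip{\xi^t}{y^t}\le O(T^{11/12})$.

The function $\xi$ is the derivative of a nonnegative convex function $\Xi$ with $\Xi(0)=0$. Therefore $\sum_t\xi_i^t\Delta\lambda_i^t\ge\Xi(\lambda_i^T)\ge0$. By \eqref{dualid}, $P_i^{t*}\ge\min\Omega_i$ and $|z_{ij}^{t*}|\le c$,
\begin{align}\label{level}
\sum_t\ip{\xi^t}{y^t}\le\sum_t\ip{\xi^t}{AY^t}
\le\sum_t\sum_{i\in\cH}\Big[\xi_i^t(P_i^t-\min\Omega_i)+\sum_{j\in\cN_i\cap\cH}w_{ij}(\xi_i^t-\xi_j^t)_+(c-z_{ij}^t)\Big].
\end{align}
By \eqref{step}, $|\mu_i^{t-1}-\lambda_i^t|\le2\beta Q\le\epsilon^2/4$ and $|\Delta\xi_i^t|\le\beta Q/\epsilon$. We apply Lemma \ref{l3} with $\eta=\epsilon^2/2$ to the two kinds of terms in \eqref{level}.

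For the first kind, take $x^t=P_i^t$, $a^t=g_i^{t-1}+\mu_i^{t-1}$ and $q^t=\xi_i^t$. If $q^t>0$, then $\lambda_i^t>\varphi+\epsilon$, so $a^t\ge\epsilon-\epsilon^2/4\ge\eta$.

For the second kind, take $x^t=-z_{ij}^t\in[-c,c]$, $a^t=\mu_i^{t-1}-\mu_j^{t-1}$ and $q^t=(\xi_i^t-\xi_j^t-\epsilon)_+$. If $q^t>0$, then $\lambda_i^t-\lambda_j^t\ge\epsilon^2$, because $\xi$ is nondecreasing and $(1/\epsilon)$-Lipschitz. So $a^t\ge\eta$. Replacing $(\xi_i^t-\xi_j^t)_+$ by $q^t$ changes each term by at most $2c\epsilon w_{ij}$.

Since $1/\alpha\le\sqrt T$, the right-hand side of \eqref{level} is
\begin{align*}
O\Big(\epsilon T+\frac{1+\beta T/\epsilon}{\alpha\epsilon^2}\Big)=O(T^{11/12}).
\end{align*}
\end{IEEEproof}

\noindent\textbf{Supporting Lemma for Proof of Theorem \ref{t3}}
\begin{lemma}\label{l3}
Let $x^0\in[\ell,u]$ and $x^t=\Pi_{[\ell,u]}(x^{t-1}-\alpha a^t)$. Let $q^t\in[0,1]$, and suppose that $a^t\ge\eta>0$ whenever $q^t>0$. Then
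\begin{align*}
\sum_{t=1}^Tq^t(x^t-\ell)\le\frac{(u-\ell)^2}{2\alpha\eta}\Big(1+\sum_{t=2}^T|\Delta q^t|\Big).
\end{align*}
\end{lemma}
\begin{IEEEproof}
The optimality condition of the projection, tested at $\ell$, gives $2\alpha a^t(x^t-\ell)\le(x^{t-1}-\ell)^2-(x^t-\ell)^2$. Multiply by $q^t$, use $q^ta^t\ge q^t\eta$ and $x^t\ge\ell$, and sum by parts.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{yi} X. Yi, X. Li, L. Xie, and K. H. Johansson, ``Distributed online convex optimization with time-varying coupled inequality constraints,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{pan} Z. Pan, H. Lei, F. Zuo, Z. Bian, and T. Li, ``Distributed online convex optimization with nonseparable costs and constraints,'' arXiv:2602.10452, 2026.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
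\bibitem{zhang} L. Zhang, S. Lu, and Z.-H. Zhou, ``Adaptive online learning in dynamic environments,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{lamport} L. Lamport, R. Shostak, and M. Pease, ``The Byzantine generals problem,'' \emph{ACM Trans. Program. Lang. Syst.}, vol. 4, 1982.
\bibitem{he} L. He, S. P. Karimireddy, and M. Jaggi, ``Byzantine-robust decentralized learning via ClippedGossip,'' arXiv:2202.01545, 2022.
\bibitem{gaucher} R. Gaucher, A. Dieuleveut, and H. Hendrikx, ``Unified breakdown analysis for Byzantine robust gossip,'' arXiv:2410.10418, 2024.
\bibitem{benameur} W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, ``Robust consensus in distributed networks using total variation,'' arXiv:1309.7264, 2013.
\bibitem{peng} J. Peng, W. Li, and Q. Ling, ``Byzantine-robust decentralized stochastic optimization over static and time-varying networks,'' arXiv:2005.06276, 2020.
\bibitem{hu} J. Hu, G. Chen, H. Li, T. Han, and T. Huang, ``Resilient decentralized preconditioned stochastic proximal optimization with gradient sketching over time-varying networks,'' arXiv:2607.10791, 2026.
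\bibitem{karimireddy} S. P. Karimireddy, L. He, and M. Jaggi, ``Byzantine-robust learning on heterogeneous datasets via bucketing,'' in \emph{Proc. ICLR}, 2022.
\bibitem{dong} X. Dong, Z. Wu, Q. Ling, and Z. Tian, ``Byzantine-robust distributed online learning: Taming adversarial participants in an adversarial environment,'' arXiv:2307.07980, 2023.
\bibitem{turan} B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, ``Resilient primal-dual optimization algorithms for distributed resource allocation,'' arXiv:2001.00612, 2020.
\bibitem{dual} R. Wang, Q. Ling, and Z. Tian, ``Dual-domain defenses for Byzantine-resilient decentralized resource allocation,'' arXiv:2310.05698, 2023.
\bibitem{wang} R. Wang, Q. Ling, H.-T. Wai, and Z. Tian, ``Byzantine-resilient decentralized online resource allocation,'' arXiv:2508.08658, 2025.
\bibitem{chambolle} A. Chambolle and T. Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vis.}, vol. 40, 2011.
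\bibitem{condat} L. Condat, ``A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms,'' \emph{J. Optim. Theory Appl.}, vol. 158, 2013.
\bibitem{yu} H. Yu and M. J. Neely, ``A low complexity algorithm with $O(\sqrt T)$ regret and $O(1)$ constraint violations for online convex optimization with long term constraints,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{liakopoulos} N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos, ``Cautious regret minimization: Online optimization with long-term budget constraints,'' in \emph{Proc. ICML}, 2019.
\bibitem{gale} D. Gale, ``A theorem on flows in networks,'' \emph{Pacific J. Math.}, vol. 7, 1957.
\bibitem{ahuja} R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, \emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall, 1993.
\bibitem{goemans} M. X. Goemans and D. P. Williamson, ``Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming,'' \emph{J. ACM}, vol. 42, 1995.
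\bibitem{linial} N. Linial, E. London, and Y. Rabinovich, ``The geometry of graphs and some of its algorithmic applications,'' \emph{Combinatorica}, vol. 15, 1995.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\end{thebibliography}
\end{document}
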